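# Controllability and Observability Imply Exponential Decay of Sensitivity in Small-Noise Dual Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal output-feedback (dual) control of nonlinear, time-varying systems with Gaussian noise of size $\sigma$. We assume a smooth, globally Lipschitz model without inequality constraints, a smooth dissipative cost of at most quadratic growth, and uniform controllability and observability conditions, most of them global. For $\sigma$ below a horizon-independent threshold, we construct a feedback law whose sensitivity to past measurements and to the future model decays exponentially. Every optimal policy agrees with this law up to a stage-averaged mean-square error $O(\exp(-\sigma^{-\delta}))$, for some $\delta>0$. Two consequences follow for window lengths $C\log(1/\sigma)\le L\le\sigma^{-\delta}$. First, some policy with memory and preview $L$ is optimal up to $\rho^L$ per stage, where $\rho<1$ depends on neither the horizon nor $\sigma$. Second, globally solved moving horizon estimation and model predictive control, with the storage function as terminal cost, lose $O(\sigma^{4-\varepsilon})$ per stage for any fixed $\varepsilon>0$. The exponent 4 cannot be improved.

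## 1. Introduction

The subject of this paper is the stochastic dynamic optimization problem with output feedback:

$$
\begin{aligned}
\min_\pi\ &J(\pi):=\mathbb E\Big[\sum_{i=0}^{N-1}\ell_i(x_i,u_i)+\ell_N(x_N)\Big]\\
\text{s.t. }&x_0=\sigma w_{-1},\quad x_{i+1}=f_i(x_i,u_i,\sigma w_i),\quad y_i=h_i(x_i)+\sigma v_i,\\
&u_i=\pi_i(d_{0:i}),\quad d_j:=[u_{j-1};y_j].
\end{aligned}\tag{1}
$$

The vectors $w_i,v_i$ are independent standard Gaussians, $\sigma>0$ is the noise level, and $u_{-1}:=0$. A policy $\pi$ is any sequence of Borel maps that produces square-integrable inputs, and $J^\star$ is the infimum of $J$. Variables are measured from a nominal trajectory, which need not be a steady state.

Problem (1) is the dual control problem: an input moves the state and also changes what later measurements reveal (Feldbaum, 1960; Bar-Shalom and Tse, 1974). In practice it is replaced by two deterministic problems on short windows, moving horizon estimation (MHE) and model predictive control (MPC). Shin and Zavala (2021) showed that controllability and observability give both of these problems *exponential decay of sensitivity* (EDS): the influence of stage $j$ on the solution at stage $i$ is $O(\rho^{|i-j|})$. This justifies truncating the two deterministic problems. It leaves open whether (1) itself is local in time, and how much is lost by replacing it.

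We answer both questions for small noise, under the smoothness, dissipativity, controllability, and observability conditions of Section 2.1. We construct a feedback law $\kappa$ that has EDS and for which every policy satisfies

$$
c\sum_{i=0}^{N-1}\mathbb E\|u_i-\kappa_i(d_{0:i})\|^2\le J(\pi)-J^\star+Ne^{-\sigma^{-\delta}}.\tag{2}
$$

This is a uniform second-order growth condition on the whole policy space. Its last term is smaller per stage than every power of $\sigma$, although only six derivatives are assumed. Neither the constants nor the admissible noise level depend on $N$.

EDS for deterministic problems was developed by Na and Anitescu (2020), Grüne et al. (2020), and Shin et al. (2022), and was used for regret bounds by Lin et al. (2022). Shin, Na, and Anitescu (2022) treated stochastic linear-quadratic problems with observed states. Fourth-order suboptimality of certainty equivalence is known for observed states, without uniformity in the horizon (Fleming, 1971; Mohamed et al., 2020; Messerer et al., 2024).

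Under partial observation, Rafieisakhaei et al. (2017) give a first-order small-noise analysis, and Bozkurt et al. (2026) bound the loss of certainty equivalence through the estimation error. Finite memory is known to be near-optimal under filter stability conditions (Kara and Yüksel, 2022) and in observable finite-state models (Golowich et al., 2023). Those results do not supply noise-independent rates for (1), whose state is continuous and possibly unstable and whose process noise may be degenerate. To our knowledge, (2) and its two consequences below are the first horizon-uniform results of their kind for nonlinear dual control.

*Basic Notation:* We write $d_{a:b}:=[d_a;\dots;d_b]$, and $\|\cdot\|$ is the Euclidean or induced norm. We fix $\varepsilon\in(0,1)$ throughout. A constant is *uniform* if it depends only on $\varepsilon$, the stage dimensions, and the constants in the assumptions. The symbols $C,c>0$ and $\rho\in(0,1)$ denote uniform constants that may change finitely many times.

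## 2. Main Results

### 2.1 Exponential Decay of Sensitivity

Given storage functions $S_0,\dots,S_{N-1}$, with $S_0$ of polynomial growth, set $S_N:=\ell_N$ and define the rotated costs (Diehl et al., 2011)

$$
\mathcal L_i(x,u,w):=\ell_i(x,u)-S_i(x)+S_{i+1}(f_i(x,u,w)).
$$

Linear $S_i$ give the usual stage Lagrangians. For tracking a feasible reference one can take $S_i=0$ for $i<N$. Let $[A_i\ B_i\ G_i]:=\nabla f_i(0)$ and $H_i:=\nabla h_i(0)$.

**Assumption 1.** The functions $f_i,h_i,\mathcal L_i$ are $C^6$ and vanish at the origin. Their derivatives up to order six are bounded by $M$ on the unit ball. Globally, $f_i$ and $h_i$ are $M$-Lipschitz and $\|\nabla\mathcal L_i(\zeta)-\nabla\mathcal L_i(0)\|\le M\|\zeta\|$.

**Assumption 2.** There are $\gamma>0$ and $N_0\ge1$ such that $\mathcal L_i(x,u,0)\ge\gamma\|u\|^2$ for all $i,x,u$, and the following hold whenever the stages involved lie in the horizon. All trajectories here are noise-free.

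- **(C1)** Every $x_i$ can be steered to $x_{i+N_0}=0$ with inputs of norm at most $M\|x_i\|$.
- **(O1)** Every trajectory satisfies $\sum_{j=i}^{i+N_0-1}\mathcal L_j(x_j,u_j,0)\ge\gamma\|x_i\|^2$.
- **(C2)** The $N_0$-step controllability Gramians of $(A_j,G_j)$ are $\succeq\gamma I$.
- **(O2)** Two trajectories with equal inputs satisfy $\sum_{j=i}^{i+N_0-1}\|h_j(x_j)-h_j(x_j')\|^2\ge\gamma\|x_i-x_i'\|^2$.

The first pair corresponds to the conditions of Shin and Zavala (2021) for MPC, and the second pair to their conditions for MHE. We impose global versions of all but (C2), because Gaussian noise and competing policies can take the state anywhere.

**Definition 1 (MHE–MPC with window $L$).** At stage $i$, minimize

$$
\sum_{j=i-L}^{i}\|y_j-h_j(\hat x_j)\|^2+\sum_{j=i-L}^{i-1}\|\hat w_j\|^2\quad\text{s.t.}\quad\hat x_{j+1}=f_j(\hat x_j,u_j,\hat w_j).
$$

If $i<L$, start at stage 0 and add $\|\hat x_0\|^2$. Next, with $T:=\min(i+L,N)$, minimize $\sum_{j=i}^{T-1}\ell_j+S_T$ along the noise-free dynamics from $\hat x_i$. Call the first input $\hat u_i$. Both problems are solved globally, with ties broken measurably.

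The *safeguarded* version of a feedback law applies that law when it is within $\sigma$ of $\hat u_i$, and applies $\hat u_i$ otherwise.

**Theorem 1.** Under Assumptions 1 and 2, there are uniform $\sigma_0,\delta,c,\Upsilon>0$ and $\rho\in(0,1)$ with the following property. For every $N$ and $\sigma\le\sigma_0$, one can associate with (1) feedback laws $\kappa_0,\dots,\kappa_{N-1}$ such that:

**(a)** For all data,
$$\|\kappa_i(d_{0:i})-\kappa_i(d'_{0:i})\|\le\sum_{j=0}^i\Upsilon\rho^{i-j}\|d_j-d'_j\|.$$

**(b)** Suppose a second problem, of any horizon at least $T$, satisfies the assumptions with the same constants and has the same $f_j,\mathcal L_j$ for $j<T$ and the same $h_j$ for $j\le T$. Then its laws satisfy, for $i<T$,
$$\|\kappa_i(d_{0:i})-\kappa_i'(d_{0:i})\|\le\Upsilon\rho^{T-i}\Big(\sigma+\sum_{j=0}^i\rho^{i-j}\|d_j\|\Big).$$

**(c)** Every policy satisfies (2).

**(d)** Call $L$ *admissible* if $\rho^L\le\sigma$ and $L\le\sigma^{-\delta}$. With any admissible window, the safeguarded $\kappa$ has cost at most $J^\star+Ne^{-\sigma^{-\delta}}$. At each stage the safeguard intervenes with probability at most $e^{-\sigma^{-\delta}}$.

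**Corollary 1.** In the setting of Theorem 1, for every admissible $L$ there is a policy with $J-J^\star\le N\rho^L$ that uses, at stage $i$, only the data $d_{i-L:i}$ and the model (including its nominal trajectory and storage functions) up to stage $i+L$.

**Corollary 2.** In the setting of Theorem 1, for every admissible $L$ the policy $u_i=\hat u_i$ satisfies $J-J^\star\le CN\sigma^{4-\varepsilon}$.

The proof has four steps. We approximate the nonlinear filter by one that forgets exponentially. We solve the resulting Bellman recursion. We show that no policy gains by leaving the region where the approximation holds. Finally, we show that the safeguarded law rarely leaves that region.

### 2.2 Regularity from System-Theoretic Properties

Set

$$\Lambda:=\sigma^{-\delta},\qquad n:=\lceil\Lambda^2\rceil,\qquad R:=\Lambda^7.$$

We use four generic symbols, with bounds that hold for all stages and for all policies under consideration:

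- $\mathrm{poly}$ is a quantity bounded by $\Lambda^p$, with $p$ an absolute constant;
- $\mathrm{small}$ is a quantity bounded by $\sigma^{1-\varepsilon/4}\,\mathrm{poly}$;
- $\mathrm{negl}$ is a quantity bounded by $e^{-c\Lambda^2}\mathrm{poly}$;
- $\mathfrak n$ is a nonnegative random variable with expectation $\mathrm{negl}$.

Only finitely many exponents $p$ occur, and none depends on $\delta$. We choose $\delta$ so that $p\delta\le\varepsilon/4$ for all of them, and then take $\sigma_0$ sufficiently small. In particular, $\mathrm{small}\le\sigma^{1-\varepsilon/2}$.

For the rest of Section 2, the symbols $x,u,y,d,\kappa$ and the MHE–MPC variables denote the original quantities divided by $\sigma$. For $\tau\in(0,\sigma]$, define

$$
f_i^\tau(\zeta):=\frac{f_i(\tau\zeta)}\tau,\qquad h_i^\tau(x):=\frac{h_i(\tau x)}\tau,\qquad\mathcal L_i^\tau(\zeta):=\frac{\mathcal L_i(\tau\zeta)-\tau\nabla\mathcal L_i(0)\zeta}{\tau^2}.
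$$

The scaled problem is $\tau=\sigma$, and the limit $\tau=0$ is its linear-quadratic approximation. Both inherit Assumption 2, the Lipschitz bounds, and $\|\nabla\mathcal L_i^\tau(\zeta)\|\le M\|\zeta\|$. By Taylor's formula with integral remainder, on balls of radius $\mathrm{poly}$ these functions are $C^4$ in $(\tau,\zeta)$ with derivatives bounded by $\mathrm{poly}$.

Since $\mathcal L_i(\cdot,\cdot,0)$ is minimal at the origin, the subtracted linear term involves only $w$ and has mean zero. Hence

$$
J(\pi)=\mathbb ES_0(\sigma w_{-1})+\sigma^2\sum_{i<N}\mathbb E\mathcal L_i^\sigma(x_i,u_i,w_i).\tag{3}
$$

We treat the initial condition as a stage, with $x_{-1}:=0$ and $f_{-1}(x,u,w):=w$. The next lemma is standard (cf. Anderson and Moore, 1981; Grimm et al., 2005).

**Lemma 1.** Consider a deterministic problem with $\|x_{j+1}\|\le C\|(x_j,u_j)\|$, stage costs between $c\|u\|^2$ and $C\|(x,u)\|^2$, and terminal cost between $0$ and $C\|x\|^2$. Suppose that (C1) holds with a uniform constant, and that $\|x_{j+N_0}\|^2$ is at most $C$ times the cost of the preceding $N_0$ stages. Then the optimal cost-to-go is at most $C\|x\|^2$, and optimal trajectories satisfy $\|(x_k,u_k)\|\le C\rho^{k-j}\|x_j\|$ for $k\ge j$.

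*Proof.* For the first claim, steer to the origin and stay there, or use zero input if fewer than $N_0$ stages remain. The remaining cost $t_j$ of an optimal trajectory then satisfies $t_{j+N_0}\le C\|x_{j+N_0}\|^2\le C(t_j-t_{j+N_0})$, so it decays geometrically. It controls $u_j$ and $x_{j+N_0}$, and the growth bound controls the first $N_0$ states. ∎

For linear-quadratic problems, the lemma gives bounded Riccati matrices and exponentially stable closed loops. If the closed-loop transition matrices obey $\|\Phi_{k,j}\|\le C\rho^{k-j}$, each step is a uniform contraction in the *adapted norms* $|x|_j:=\sum_{k\ge j}\rho^{-(k-j)/2}\|\Phi_{k,j}x\|$. These norms are uniformly equivalent to $\|x\|$. We use three instances with $\tau=0$.

*Regulator.* By (C1) and (O1), the lemma applies to $(A_i,B_i)$ with costs $\mathcal L_i^0(x,u,0)$ and any uniformly bounded terminal weight $P_T\succeq0$. Write $x^\top P_ix$ for the cost-to-go and $K_i$ for the gain. Unless stated otherwise, $T=N$ and $P_N=0$.

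*Kalman filter.* In the linear model, $x_i$ given $d_{0:i}$ has law $\mathcal N(m_i,\Sigma_i)$, where $m_{-1}=0$ and

$$
m_{i+1}=A_im_i+B_iu_i+\Gamma_{i+1}\nu_{i+1},\qquad\nu_{i+1}:=y_{i+1}-H_{i+1}(A_im_i+B_iu_i).\tag{4}
$$

By (O2) and (C2), the lemma applies to the time-reversed system $(A_i^\top,H_i^\top)$ with costs $\|G_i^\top x\|^2+\|u\|^2$. By duality, $\Sigma_i$ and $\Gamma_i$ are bounded and the matrices $(I-\Gamma_{i+1}H_{i+1})A_i$ are exponentially stable. Thus $m_i$ is linear in the data, and the coefficient of $d_j$ is at most $C\rho^{i-j}$. We use this same function $m_i$ of the data for the nonlinear system.

*Smoother.* Fix $i$ and the data, and regard $w$ as the input, with costs

$$q_j^\tau(x,w):=\tfrac12\|w\|^2+\tfrac12\|y_{j+1}-h^\tau_{j+1}(f_j^\tau(x,u_j,w))\|^2.$$

Let $\mathcal V_j$ be the cost-to-go for $\tau=0$, with $\mathcal V_i=0$. Completing the square gives

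$$
q_j^0(x,w)+\mathcal V_{j+1}(f_j^0(x,u_j,w))=\mathcal V_j(x)+\tfrac12\|\omega\|^2,\qquad w=E_jx+o_j+\Theta_j\omega.\tag{5}
$$

By (C2), (O2), and the lemma, the matrices $\nabla^2\mathcal V_j,E_j,\Theta_j^{\pm1}$ are bounded, and $A_j+G_jE_j$ is exponentially stable. These matrices do not depend on the data. The vector $\nabla\mathcal V_j(0)$ follows the transposed stable recursion, with forcing linear in $d_{j+1}$. Hence $\nabla\mathcal V_j(0)$ and $o_j$ are linear in $d_{j+1:i}$ and bounded by $C\max_{j<k\le i}\|d_k\|$.

### 2.3 Decay in the Filter

Let $\chi_a(z):=\chi(z/a)$, where $\chi$ is a smooth $[0,1]$-valued function equal to one on the unit ball and zero outside the ball of radius two. Set $\iota_a(z):=\chi_a(z)z$.

Fix $-1\le s\le i$ with $i-s\le n$, and data with $\|d_j\|\le4R$ for $s<j\le i$. With $w$ as in (5), define

$$
\begin{aligned}
\Psi_j(x,\omega)&:=f_j^0+\chi_{\Lambda R}(x,\omega)\,(f_j^\tau-f_j^0),\\
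\psi_j(x,\omega)&:=\chi_{\Lambda R}(x,\omega)\,\big(q_j^\tau+\mathcal V_{j+1}\circ f_j^\tau-q_j^0-\mathcal V_{j+1}\circ f_j^0\big).
\end{aligned}
$$

Both cut-off terms and their gradients in $(x,\omega)$ are globally bounded by $\sigma\,\mathrm{poly}$. Hence $\Psi_j$ is a uniform contraction in $x$ for the adapted norms of the smoother. Let $\tilde x_s=x$ and $\tilde x_{j+1}=\Psi_j(\tilde x_j,\omega_j)$, with independent standard Gaussians $\omega_j$, and set

$$
\Pi^\tau_{s,i}g(x,d):=\frac{\mathbb E\big[g(\tilde x_i)\,e^{-\sum_{j=s}^{i-1}\psi_j(\tilde x_j,\omega_j)}\big]}{\mathbb E\big[e^{-\sum_{j=s}^{i-1}\psi_j(\tilde x_j,\omega_j)}\big]}.\tag{6}
$$

This defines a probability law $\Pi^\tau_{s,i}(x,d)$ that depends on the data only through $d_{s+1:i}$. The normalized weight in (6) lies in $[1/2,2]$.

For a trajectory of the true system under any policy, take $s=\max(i-n,-1)$ and define $\omega_j$ from $(x_j,w_j)$ by (5). Let $\Omega_i$ be the event that each of

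$$x_s,\quad m_s,\quad(m_i,u_i),\quad d_{s+1},\dots,d_i,\quad\omega_s,\dots,\omega_{i-1}$$

has norm at most $R$.

**Lemma 2.** The following hold, where $g$ may take values in a separable Banach space.

(i) The function $\Pi^\tau_{s,i}g(\cdot,d)$ has Lipschitz constant at most $C\rho^{i-s}\operatorname{Lip}g$. For $s\le j\le i$,
$$\|\Pi^\tau_{s,i}g(0,d)-\Pi^\tau_{j,i}g(0,d)\|\le\mathrm{poly}\cdot\rho^{i-j}\operatorname{Lip}g.$$

(ii) If $g^\tau(x,u)$ and its derivatives up to order four in $(\tau,x,u)$ are bounded by $\mathrm{poly}$, the same holds for $\Pi^\tau_{s,i}g^\tau(0,d)$ as a function of $(\tau,d,u)$.

(iii) Let $s=\max(i-n,-1)$. On $\Omega_i$ we have $\|x_j\|\le CR$ for $s\le j\le i$. Given $w_{-1:s-1}$, $y_{0:i}$, and $\Omega_i$, the law of $x_i$ is within $\mathrm{negl}$ of $\Pi^\sigma_{s,i}(x_s,d)$ in total variation.

(iv) If $\|m_s\|\le R$, then $\mathcal N(m_i,\Sigma_i)$ is the average of $\Pi^0_{s,i}(x,d)$ over a random $x$ with $\mathbb E\|x\|\le CR$. If $s=-1$, then $x=0$.

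*Proof.* (i) We use the Doob transform, a standard device in filter stability (Del Moral and Guionnet, 2001; Whiteley, 2021). Let $Z_j(x)$ be the denominator of (6) for the chain started from $x$ at stage $j$. Running two chains with the same noise shows that $\log Z_j$ has supremum norm and Lipschitz constant at most $\sigma\,\mathrm{poly}$. We have $\Pi^\tau_{s,i}=\mathcal K_s\cdots\mathcal K_{i-1}$, where

$$
\mathcal K_jg(x):=\mathbb E[g(\Psi_j(x,\omega))\varpi_j(x,\omega)],\qquad\varpi_j:=e^{-\psi_j}Z_{j+1}(\Psi_j)/Z_j(x).
$$

The weight $\varpi_j$ is positive, has mean one, and is $\sigma\,\mathrm{poly}$-Lipschitz in $x$. Therefore

$$
\begin{aligned}
\mathcal K_jg(x)-\mathcal K_jg(x')={}&\mathbb E\big[\big(g(\Psi_j(x,\omega))-g(\Psi_j(x',\omega))\big)\varpi_j(x,\omega)\big]\\
&+\mathbb E\big[\big(g(\Psi_j(x',\omega))-g(\Psi_j(x',0))\big)\big(\varpi_j(x,\omega)-\varpi_j(x',\omega)\big)\big].
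\end{aligned}
$$

In the adapted norms this gives $\operatorname{Lip}\mathcal K_jg\le(\rho+\sigma\,\mathrm{poly})\operatorname{Lip}g$, which proves the first claim. For the second, $\Pi^\tau_{s,i}g(0,d)$ is the weighted mean of $\Pi^\tau_{j,i}g(\tilde x_j,d)$, and the weighted mean of $\|\tilde x_j\|$ is at most $CR$.

(ii) Each derivative of $\tilde x_j$ in $(\tau,d)$ follows a linear recursion with the contractions $\nabla_x\Psi_j$. Its forcing is a polynomial of bounded degree in the lower derivatives, with coefficients bounded by $\mathrm{poly}$. By induction on the order, derivatives up to order four are bounded by $\mathrm{poly}$, uniformly in $\omega$. Now differentiate (6), whose exponent has at most $n$ terms.

(iii) Given $w_{-1:s-1}$ and $y_{0:s}$, the joint density of $(w_{s:i-1},y_{s+1:i})$ is proportional to $\exp(-\sum_jq_j^\sigma(x_j,w_j))$. Fixing the outputs fixes the inputs, whatever the policy. The substitution $w\mapsto\omega$ is then triangular with constant Jacobian determinant.

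On the box $\max_j\|\omega_j\|\le R$, stability gives $\|\tilde x_j\|\le CR$. The cutoffs therefore equal one and $\tilde x_j=x_j$. Summing (5) gives

$$\sum_jq_j^\sigma=\mathcal V_s(x_s)+\sum_j\big(\tfrac12\|\omega_j\|^2+\psi_j\big).$$

Thus the true conditional law and the weighted law in (6) coincide after conditioning on the box. Under the weighted law, the complement of the box has mass $\mathrm{negl}$.

(iv) For $\tau=0$, (6) is the exact posterior of the linear model given $x_s=x$. The posterior of $x_s$ is proportional to $e^{-\mathcal V_s}\mathcal N(m_s,\Sigma_s)$. Since $\mathcal V_s$ is a convex quadratic with bounded Hessian, this is a Gaussian with bounded covariance and mean at most $C(\|m_s\|+\|\nabla\mathcal V_s(0)\|)$. ∎

### 2.4 Decay in the Bellman Recursion

Let $s=\max(i-n,-1)$ and $\mathcal B:=\mathbb R\times L^1((1+\|y\|^2)\,dy)$. We collect the expected stage cost and the density of the next output in

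$$
g_i^\tau(x,u):=\mathbb E_w\Big(\mathcal L_i^\tau(\zeta),\ \mathcal N\big(h_{i+1}^\tau(f_i^\tau(\zeta)),I\big)\Big)\in\mathcal B,\qquad\zeta:=\iota_{\Lambda R}(x,u,w).
$$

This function satisfies the hypothesis of Lemma 2(ii). Define

$$\Delta_i(d,u):=\Pi^\sigma_{s,i}g_i^\sigma(0,d)-\Pi^0_{s,i}g_i^0(0,d).$$

Our information state is $\xi=(m,d_{0:i})$, with $m$ treated as an independent coordinate. With $\iota_R$ applied to each $d_j$, set

$$(b_i,r_i)(\xi,u):=\chi_R(m,u)\,\Delta_i(\iota_Rd,u).$$

The second component is a multiple of a difference of probability densities, so $\int r_i\,dy=0$. Fix $\varrho:=\rho^{\varepsilon/24}$, using the largest rate obtained so far, and define

$$\|\xi\|_i:=\|m\|+\sum_{j\le i}\varrho^{i-j}\|d_j\|.$$

Derivatives in $\xi$ are measured as multilinear maps in this norm.

**Lemma 3.** The $\mathcal B$-valued function $(b_i,r_i)$ and its first two derivatives in $(\xi,u)$ are $\mathrm{small}$ everywhere.

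*Proof.* By Lemma 2(ii) and integration in $\tau$, the partial derivatives of $\Delta_i$ of orders zero to three are at most $\sigma\,\mathrm{poly}$. By Lemma 2(i), changing $d_j$ changes $\Delta_i$ by at most $\mathrm{poly}\cdot\rho^{i-j}$, because $\Pi^\tau_{j,i}$ does not involve $d_j$.

Compare derivatives with finite differences of step $\rho^{(i-j)/3}$. For data bounded by $2R$, every first or second partial derivative involving $d_j$ is then at most $\mathrm{poly}\cdot\rho^{(i-j)/3}$. Combining the two bounds, such a derivative is at most

$$\mathrm{poly}\cdot\min(\sigma,\rho^{(i-j)/3})\le\mathrm{small}\cdot\varrho^{2(i-j)}.$$

For a mixed derivative in $d_j,d_k$ with $j\le k$, we have $\varrho^{2(i-j)}\le\varrho^{i-j}\varrho^{i-k}$. These are the required bounds in the weighted norm. Composition with $\iota_R$ and multiplication by $\chi_R$ preserve them. ∎

Let $\xi^+(\xi,u,y)$ be obtained by updating $m$ through (4) and appending $[u;y]$ to the data. Let $\mathbb E^0$ denote expectation over one step of the linear model from $x\sim\mathcal N(m,\Sigma_i)$ with input $u$. Define

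$$
\begin{aligned}
\mathcal P_iV(\xi,u)&:=\mathbb E^0V(\xi^+(\xi,u,y))+\int V(\xi^+(\xi,u,y))\,r_i(\xi,u;y)\,dy,\\
Q_i&:=\mathbb E^0\mathcal L_i^0+b_i+\mathcal P_iV_{i+1},\\
V_i&:=\min_uQ_i-\theta_i,\qquad\kappa_i:=\arg\min_uQ_i,
\end{aligned}\tag{7}
$$

where the constant $\theta_i$ makes $V_i(0)=0$. The kernel $\mathcal P_i$ may be signed, and we never use its positivity. The laws in Theorem 1 are obtained from $V_N=0$ by substituting $m=m_i(d_{0:i})$.

**Lemma 4.** Start (7) from $V_T=m^\top P_Tm+W_T$, where $0\preceq P_T\preceq CI$, $W_T(0)=0$, and $W_T$ is $C^2$ with $\mathrm{small}$ first and second derivatives. Then, for all $i<T$:

- $V_i=m^\top P_im+W_i$, where $W_i$ is $C^2$ with $\mathrm{small}$ first and second derivatives;
- $\gamma I\preceq\nabla^2_{uu}Q_i\preceq CI$ and $|\theta_i|\le C$;
- $\kappa_i-K_im$ and its derivative are $\mathrm{small}$.

*Proof.* Write $u=K_im+\eta$. Under $\mathbb E^0$, we have $\xi^+=\mathbf A_i\xi+\mathbf B_i\eta+\mathbf G_i\nu$. The operators are bounded, and $\nu$ is a centered Gaussian with bounded covariance whose law does not depend on $(\xi,\eta)$.

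The operator $\mathbf A_i$ maps $m$ to $(A_i+B_iK_i)m$, keeps the old data, and appends a block of size at most $C\|m\|$. Replace $\|\xi\|_i$ by the equivalent norm $|m|_i+c_0\sum_j\varrho^{i-j}\|d_j\|$, with $|\cdot|_i$ adapted to the regulator. For a sufficiently small uniform $c_0$, we get $\|\mathbf A_i\|\le\rho<1$.

Suppose the first two derivatives of $W_{i+1}$ are bounded by $\beta_{i+1}\le1$ in this norm. The Riccati equation gives

$$Q_i=m^\top P_im+\eta^\top\hat R_i\eta+\text{const}+F(\xi,\eta),$$

where $\gamma I\preceq\hat R_i\preceq CI$, the constant is uniformly bounded, and

$$
F=\mathbb EW_{i+1}(\mathbf A_i\xi+\mathbf B_i\eta+\mathbf G_i\nu)+\Big[b_i+\int V_{i+1}(\xi^+)\,r_i\,dy\Big].
$$

Since $\int r_i\,dy=0$, we may replace $V_{i+1}(\xi^+)$ in the integral by

$$
\bar V(y):=V_{i+1}(\xi^+(\xi,u,y))-V_{i+1}(\xi^+(\xi,u,0)).\tag{8}
$$

For $\|(m,u)\|\le2R$, this function and its first two derivatives in $(\xi,u)$ are at most $\mathrm{poly}\cdot(1+\|y\|^2)$. By Lemma 3, the bracket and its first two derivatives are therefore bounded by one $\mathrm{small}$ number $\alpha$, independent of $i$. We take $\alpha\ge\beta_T$.

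It follows that $\nabla_\xi F$ and $\nabla^2_{\xi\xi}F$ are bounded by $\rho\beta_{i+1}+\alpha$. The other first and second derivatives of $F$ are bounded by $C\beta_{i+1}+\alpha$. If $\beta_{i+1}\le2\alpha/(1-\rho)$, the bounds on $\nabla^2_{uu}Q_i$ follow. The minimizer solves $2\hat R_i\eta+\nabla_\eta F=0$, so $\eta$ and $\nabla\eta$ are at most $C\alpha$. Moreover,

$$\nabla W_i=\nabla_\xi F,\qquad\nabla^2W_i=\nabla^2_{\xi\xi}F+\nabla^2_{\xi\eta}F\,\nabla\eta.$$

Hence $\beta_i\le\rho\beta_{i+1}+\alpha+C\alpha^2\le2\alpha/(1-\rho)$, which closes the induction. Evaluating at $\xi=0$ bounds $\theta_i$. ∎

*Proof of Theorem 1(a) and (b).* Part (a) follows from Lemma 4 and the decay of the coefficients of $m_i$.

For (b), the two problems have the same recursion (7) before stage $T$. Start it from $(1-t)V_T+tV_T'$, with $t\in[0,1]$. Lemma 4 applies for every $t$. By induction and the implicit function theorem, $V_i$, $\nabla V_i$, and $\kappa_i$ are $C^1$ in $(t,\xi)$. The growth bound below justifies differentiation under the integrals. With a dot denoting $\partial_t$,

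$$
\dot V_i(\xi)=\mathcal P_i\dot V_{i+1}(\xi,\kappa_i(\xi))-\dot\theta_i,\qquad\dot\kappa_i=-(\nabla^2_{uu}Q_i)^{-1}\nabla_u\mathcal P_i\dot V_{i+1}.
$$

Using the contracting norms from Lemma 4, set $[V]_i:=\sup_\xi\|\nabla V(\xi)\|/(C_1+|m|_i)$. Under $\kappa_i$ we have $\mathbb E^0|m^+|_{i+1}\le|m|_i+C$. Treating the $r_i$ term as in (8), we obtain

$$[\dot V_i]_i\le\big((\rho+\mathrm{small})(1+C/C_1)+\mathrm{small}\big)[\dot V_{i+1}]_{i+1}.$$

For a large uniform $C_1$, the factor is uniformly less than one. Since $[\dot V_T]_T\le C$, we get $\|\dot\kappa_i\|\le C\rho^{T-i}(1+\|m\|)$ after increasing $\rho$. Integrate in $t$ and undo the scaling. ∎

### 2.5 Comparison with Arbitrary Policies

Fix any policy and evaluate $V_i,Q_i,\kappa_i$ along its trajectory $\xi_i=(m_i,d_{0:i})$. Define

$$D_i:=\mathbf 1_{\Omega_i}\big(\mathcal L_i^\sigma(x_i,u_i,w_i)+V_{i+1}-Q_i\big).$$

**Lemma 5.** We have $\mathbb ED_i=\mathrm{negl}$ and $|D_i|\le C\Lambda(\Lambda+\|m_i\|+\|u_i\|)+\mathfrak n$.

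*Proof.* Work on $\Omega_i$, where $(b_i,r_i)=\Delta_i$. The term subtracted in (8) cancels in $D_i$, so we replace $V_{i+1}$ by $\bar V$, also inside $Q_i$. The functional $\Phi(b,r):=b+\int\bar Vr\,dy$ on $\mathcal B$ is determined by $y_{0:i}$ and has norm at most $\mathrm{poly}$.

Averaging $\mathcal L_i^\sigma+\bar V(y_{i+1})$ over $w_i,v_{i+1}$ gives $\Phi g_i^\sigma(x_i,u_i)+\mathrm{negl}$, because $\iota_{\Lambda R}$ acts only when $\|w_i\|\ge\Lambda R/2$. By Lemma 2(iii), averaging next over $x_i$ gives $\Phi\Pi^\sigma_{s,i}g_i^\sigma(x_s,d)+\mathrm{negl}$. By Lemma 2(i), we may replace $x_s$ by zero, since either $i-s=n$ or $x_s=0$.

Similarly, Lemma 2(iv), Lemma 2(i), and Gaussian tails give

$$\mathbb E^0[\mathcal L_i^0+\bar V]=\Phi\Pi^0_{s,i}g_i^0(0,d)+\mathrm{negl}.$$

Adding $\Phi\Delta_i$ shows that $Q_i$ also equals $\Phi\Pi^\sigma_{s,i}g_i^\sigma(0,d)+\mathrm{negl}$. This proves the first claim.

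For the second, note that $|D_i|\le\mathrm{poly}\cdot(1+\|w_i\|^2+\|v_{i+1}\|^2)$. The event that some $w_j$ or $v_{j+1}$ with $s\le j\le i$ exceeds $\Lambda$ in norm therefore contributes $\mathfrak n$.

Outside that event, all linearization errors in the window are at most $\sigma\,\mathrm{poly}$. Stability of the Kalman error recursion gives $\|x_i-m_i\|\le C\Lambda$, and hence $\|\nu_{i+1}\|\le C\Lambda$. Thus $\mathcal L_i^\sigma+\bar V(y_{i+1})$ differs from $\mathbb E^0[\mathcal L_i^0+\bar V]$ by at most $C\Lambda(\Lambda+\|m_i\|+\|u_i\|)$. The remaining term $\Phi\Delta_i$ is $\mathrm{small}$. ∎

A competing policy need not make $\Omega_i$ likely. It might travel far from the origin to obtain better measurements. We control this with a pathwise inequality in which $D_i$ is a nearly mean-zero penalty, as in information relaxation (Brown et al., 2010). Define

$$
e_i:=\mathcal L_i^\sigma(x_i,u_i,0),\qquad p_i:=e_{i-1}+\|w_{i-1}\|^2+\|v_i\|^2,\qquad a_i:=\sum_{j=0}^i(1-\tfrac1n)^{i-j}p_j,
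$$

with $e_{-1}:=0$.

Compare the trajectory on $[i-N_0,i]$ with the noise-free trajectory that has the same initial state and inputs. Writing $w,u$ for the noise and inputs on this window, (O1) gives

$$\gamma\|x_{i-N_0}\|^2\le\sum_{j=i-N_0}^{i-1}e_j+C\|w\|\big(\|x_{i-N_0}\|+\|u\|+\|w\|\big).$$

Now use $e_j\ge\gamma\|u_j\|^2$ and propagate the state forward, starting from $x_0=w_{-1}$ if $i<N_0$. This yields

$$
\|x_i\|^2+\|d_i\|^2\le C\sum_{i-N_0<j\le i}p_j,\qquad\|\xi_i\|_i^2\le C\sum_{j\le i}\varrho^{i-j}p_j\le Ca_i.\tag{9}
$$

In particular, $|V_i|\le C(1+a_i)$.

**Proposition 1.** There is a number $J_0$ such that every policy satisfies

$$
\begin{aligned}
\sigma^{-2}(J(\pi)-J_0)&\ge c\sum_i\mathbb E\|u_i-\kappa_i\|^2-N\,\mathrm{negl},\\
\sigma^{-2}(J(\pi)-J_0)&\le C\sum_i\mathbb E\big[\|u_i-\kappa_i\|^2+a_{i+1}\mathbf 1\{a_{i+1}>\Lambda^8\}\big]+N\,\mathrm{negl}.
\end{aligned}
$$

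*Proof.* Set $J_0:=\mathbb ES_0(\sigma w_{-1})+\sigma^2(\mathbb EV_0+\sum_i\theta_i)$, which does not depend on the policy. Let

$$\mathcal A_i:=\mathcal L_i^\sigma(x_i,u_i,w_i)+V_{i+1}-V_i-\theta_i-D_i.$$

By (3) and Lemma 5,

$$\sigma^{-2}(J(\pi)-J_0)=\sum_i\mathbb E\mathcal A_i+N\,\mathrm{negl}.\tag{10}$$

On $\Omega_i$ we have $\mathcal A_i=Q_i-\min_uQ_i$, so Lemma 4 gives

$$c\|u_i-\kappa_i\|^2\le\mathcal A_i\le C\|u_i-\kappa_i\|^2.\tag{11}$$

Since $a_j\le Ca_{i+1}$ for $i-n\le j\le i+1$, (5) and (9) show that $a_{i+1}\le\Lambda^{12}$ implies $\Omega_i$.

Consider the maximal intervals of stages $i$ on which $a_{i+1}>\Lambda^8$. Call such an interval an *excursion* if $a_{i+1}>\Lambda^{12}$ somewhere on it. Outside the excursions, (11) holds.

Fix an excursion $I=[k,l]$ and write

$$e_I:=\sum_{i\in I}e_i,\qquad a_I:=\sum_{i\in I}a_{i+1},\qquad p_I:=a_k+\sum_{i\in I}p_{i+1}.$$

Below, $\mathfrak n_I$ is a sum over $i\in I$ of variables of type $\mathfrak n$, each defined without reference to $I$.

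We have $a_I\ge\max(\Lambda^{12},\Lambda^8|I|)$ and $\|w_{j-1}\|^2+\|v_j\|^2\le\Lambda^2+\mathfrak n$. We also have $a_k\le\Lambda^8+\mathfrak n$, by maximality if $k>0$ and because $a_0=p_0$ if $k=0$. Hence $p_I\le e_I+2\Lambda^{-4}a_I+\mathfrak n_I$. Summing the recursion $a_{i+1}=(1-1/n)a_i+p_{i+1}$ gives $a_I\le np_I\le2\Lambda^2p_I$. Together these imply

$$p_I\le2e_I+\mathfrak n_I,\qquad a_I\le4\Lambda^2e_I+\mathfrak n_I.\tag{12}$$

Next we compare $\sum_I\mathcal A_i$ with $e_I$. For $i\in I$, the gradient bound and Young's inequality give

$$|\mathcal L_i^\sigma(x_i,u_i,w_i)-e_i|\le C\|w_i\|\sqrt{a_{i+1}}\le C\Lambda^{-3}a_{i+1}+\mathfrak n.$$

By Lemmas 4 and 5, $|D_i|+|\theta_i|$ has the same final bound. The values telescope to $V_{l+1}-V_k$. Either $l+1=N$ and $V_{l+1}=0$, or $a_{l+1}\le2a_{l+2}\le2\Lambda^8$. Thus $|V_{l+1}-V_k|\le C\Lambda^{-4}a_I+\mathfrak n_I$. By (12),

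$$\Big|\sum_{i\in I}\mathcal A_i-e_I\Big|\le C\Lambda^{-3}a_I+\mathfrak n_I\le\tfrac12e_I+\mathfrak n_I.\tag{13}$$

Finally, $\|\kappa_i\|\le C\|m_i\|+1$, so (9) and (12) give

$$\sum_{i\in I}\|u_i-\kappa_i\|^2\le C(p_I+|I|)\le Ce_I+\mathfrak n_I.$$

Together with (13) and $e_I\le a_I$, this yields

$$c\sum_{i\in I}\|u_i-\kappa_i\|^2-\mathfrak n_I\le\sum_{i\in I}\mathcal A_i\le2a_I+\mathfrak n_I.$$

The excursions are disjoint. Sum over them, use (11) elsewhere, and take expectations in (10). ∎

### 2.6 Moving-Horizon Setting

It remains to show that $J_0$ is nearly attained. The stability part of the next lemma follows the approach of Grimm et al. (2005).

**Lemma 6.** Let $L$ be admissible, and let the inputs satisfy $\|u_i-\hat u_i\|\le1$ for all $i$. Then

$$p_i\le C\Lambda^4+\mathfrak n,\qquad\|\hat u_i-K_im_i\|^2\le\sigma^2\,\mathrm{poly}+\mathfrak n.$$

*Proof.* *Estimation error.* The true trajectory is feasible for MHE, so the optimal MHE cost is at most the noise energy in the window, which is at most $C\Lambda^4+\mathfrak n$. Apply (O2) and the Lipschitz bounds on subwindows of length $N_0$, or use the initial penalty if the window is shorter. This gives $\|\hat x_j-x_j\|^2\le C\Lambda^4+\mathfrak n$ throughout the window. Hence

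$$z_i:=\|\hat x_i-x_i\|^2+\|u_i-\hat u_i\|^2+\|w_i\|^2\le C\Lambda^4+\mathfrak n.$$

*Stability.* Let $\mathcal J_i$ be the noise-free, full-horizon cost-to-go for the costs $\mathcal L_j^\sigma$. MPC minimizes the same costs on its window. By Lemma 1, $0\le\mathcal J_i(x)\le C\|x\|^2$ and $\|\hat u_i\|\le C\|\hat x_i\|$. Continuing the MPC trajectory optimally beyond its window gives

$$\mathcal L_i^\sigma(\hat x_i,\hat u_i,0)+\mathcal J_{i+1}(f_i^\sigma(\hat x_i,\hat u_i,0))\le\mathcal J_i(\hat x_i)+C\rho^{2L}\|\hat x_i\|^2.$$

For every $\mu>0$ we also have $\mathcal J_i(x')\le\mathcal J_i(x)+\mu\|x\|^2+C_\mu\|x-x'\|^2$. To see this, apply the optimal inputs for $x$ from $x'$ for $k$ stages, or until the horizon ends. The stage costs change by at most $C_k\|x-x'\|(\|x\|+\|x-x'\|)$. The remaining cost is at most $C\rho^{2k}\|x\|^2+C_k\|x-x'\|^2$. Now take $k$ large.

Combining these facts gives, for any fixed $\mu$ and sufficiently small $\sigma$,

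$$e_i+\mathcal J_{i+1}(x_{i+1})\le\mathcal J_i(x_i)+\mu\|x_i\|^2+C_\mu z_i.$$

Multiply by $\lambda^{k-i}$, with $\lambda\in[1/2,1)$, and sum:

$$\sum_{i\le k}\lambda^{k-i}e_i\le C\lambda^k\|x_0\|^2+\sum_{i\le k}\lambda^{k-i}\big[(\mu+C(1-\lambda))\|x_i\|^2+C_\mu z_i\big].$$

Bound $\|x_i\|^2$ by the first inequality in (9). For small uniform $\mu$ and $1-\lambda$, the resulting terms $e_j$ can be absorbed on the left. This proves $e_k\le C\Lambda^4+\mathfrak n$, and hence the first claim.

*Accuracy.* Let $s=\max(i-L,-1)$. By (9), Markov's inequality, and a union bound, all of $x_j,m_j,d_j,\hat x_j,\hat w_j$ in the window are at most $C\Lambda^2$, except on an event of probability $\mathrm{negl}$. That event contributes $\mathfrak n$ to the second claim, so we work outside it.

With $\hat x_s$ fixed at its optimal value, the MHE solution is a local minimizer of $\sum_j(\frac12\|\omega_j\|^2+\psi_j)$, since the cutoffs are inactive near it. Stationarity and the contraction of $\Psi_j$ give $\|\omega_j\|\le\sigma\,\mathrm{poly}$. Thus $\hat x_i$ is within $\sigma\,\mathrm{poly}$ of the mean of $\Pi^0_{s,i}(\hat x_s,d)$. By Lemma 2(i), Lemma 2(iv), and $\rho^L\le\sigma$, we obtain $\|\hat x_i-m_i\|\le\sigma\,\mathrm{poly}$.

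For MPC, let $P_j',K_j',\hat R_j'$ be the regulator matrices on its window, with zero terminal weight. Write the predicted inputs as $u_j=K_j'x_j+\eta_j$. By Lemma 1, the optimal prediction stays within $C\Lambda^2$ of the origin. Near it, the cost equals $\hat x_i^\top P_i'\hat x_i+\sum_j\eta_j^\top\hat R_j'\eta_j$ plus stage remainders with gradients at most $\sigma\,\mathrm{poly}$. The closed loop contracts in the adapted norms, so stationarity gives $\|\eta_i\|\le\sigma\,\mathrm{poly}$.

Finally, continuing a truncated optimal trajectory shows that $0\preceq P_{i+1}-P'_{i+1}\preceq C\rho^{2L}I$. Hence $\|K_i-K_i'\|\le C\sigma$, and the second claim follows. ∎

*Proof of Theorem 1(c), (d) and of the corollaries.* Every policy covered by Lemma 6 has $a_i\le C\Lambda^6+\mathfrak n$. Hence $a_i\mathbf 1\{a_i>\Lambda^8\}$ is of type $\mathfrak n$, and Proposition 1 gives

$$J(\pi)-J_0\le C\sigma^2\sum_i\mathbb E\|u_i-\kappa_i\|^2+N\,\mathrm{negl}.\tag{14}$$

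Along such a policy, Lemmas 4 and 6 also give

$$\|\hat u_i-\kappa_i\|^2\le C\sigma^{2-\varepsilon}+\mathfrak n.\tag{15}$$

Apply this to the safeguarded $\kappa$. By (15) and Markov's inequality, the safeguard intervenes with probability $\mathrm{negl}$, and $\mathbb E\|u_i-\kappa_i\|^2=\mathrm{negl}$. Its cost is therefore at most $J_0+N\,\mathrm{negl}$. With the lower bound in Proposition 1, this gives $|J^\star-J_0|\le N\,\mathrm{negl}$. Since $\mathrm{negl}\le e^{-\Lambda}$ for small $\sigma$, parts (c) and (d) follow.

Corollary 2 follows from (14) and (15) with $u_i=\hat u_i$.

For Corollary 1, truncate (1) at $T=\min(i+L,N)$ with terminal cost $S_T$. The truncated problem satisfies the same assumptions. Let $\kappa_i^L$ be its law at stage $i$, evaluated with all data before stage $i-L$ set to zero. Use the safeguarded version of $\kappa^L$ with window $L$. By (a), (b), (9), and Lemma 6,

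$$\|\kappa_i^L-\kappa_i\|^2\le C\Lambda^4\rho^{2L}+\mathfrak n.$$

Together with (15), this shows that the safeguard again intervenes with probability $\mathrm{negl}$. By (14), the loss is at most $N(C\sigma^2\Lambda^4\rho^{2L}+\mathrm{negl})$. This is at most $N\rho^L$ because $L\le\Lambda$. ∎

## 3. Examples

**A system that satisfies the assumptions.** Consider a discretized pendulum with step $t>0$ and a nonlinear angle sensor:

$$\phi^+=\phi+t\dot\phi,\qquad\dot\phi^+=\dot\phi+t(\sin\phi+u+\sigma w),\qquad y=\phi+\tfrac12\sin\phi+\sigma v.$$

Penalize the squared deviations of $\phi$ and $u$ from any feasible reference. Two inputs steer the state, two consecutive angles determine it, and the sensor is bi-Lipschitz. Assumptions 1 and 2 therefore hold with $S_i=0$ and $N_0=2$. The noise is degenerate, and the reference may be open-loop unstable.

**The last term in (2) cannot be dropped.** Take $N=1$, $f_0=u+w$, $h_i(x)=x$, $\ell_1=0$, and

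$$\ell_0(x,u)=x^2+u^2+\frac{4x^2}{1+x^2}(1+\cos u).$$

The assumptions hold with $N_0=1$. An optimal input minimizes $u^2+4a(y)\cos u$, where $a(y):=\mathbb E[x_0^2/(1+x_0^2)\mid y_0=y]$. For $\sigma<1$ and $y>0$, the function $a$ has positive derivative and crosses $1/2$.

The optimal input is zero for $a\le1/2$. It satisfies $u^2\sim6(2a-1)$ as $a$ decreases to $1/2$. Hence no optimal policy agrees almost everywhere with a Lipschitz function, however small $\sigma$ is.

**The exponent in Corollary 2 cannot exceed 4.** Let $N$ be even, $\ell_i=x^2+u^2$, $\ell_N=x^2$, and $h_i=h$ with $h(x)=2x+1-\cos x$. Let $f_i=u+w$ for even $i$ and $f_i=x+u+w$ for odd $i$. The assumptions hold with $N_0=1$. At even stages MPC returns $u_i=0$, whatever the state estimate.

For even $i$, group the costs $u_i^2+x_{i+1}^2+u_{i+1}^2+x_{i+2}^2$. These groups decouple. Given $u_i=u$, the best next input is $-\frac12\mathbb E[x_{i+1}\mid d_{0:i+1}]$, and the group has expected cost

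$$\tfrac52(u^2+\sigma^2)+\tfrac12\sigma^2\mu(u,\sigma),$$

where

$$\mu(u,\sigma):=\mathbb E\operatorname{Var}(w\mid g(w)+v),\qquad g(w):=w\int_0^1h'(u+t\sigma w)\,dt.$$

We have $|w|\le|g(w)|\le3|w|$ and $|\partial_ug|\le|w|$. The observation density thus has uniformly Gaussian tails, and the posterior moments grow polynomially. By dominated convergence, $\partial_u\mu$ is continuous in $(u,\sigma)$. Since $\mu(u,0)=(1+h'(u)^2)^{-1}$, we get $\partial_u\mu(0,0)=-4/25$.

Replacing $u=0$ by $u=\sigma^2/100$ therefore saves $(5.5\cdot10^{-4}+o(1))\sigma^4$ per group. For small $\sigma$, MPC with *any* estimator loses at least $N\sigma^4/5000$. The dynamics are linear and the costs quadratic, so this saving comes entirely from moving the state to where the sensor is more informative.

## 4. Conclusions

Under Assumptions 1 and 2 and for small Gaussian noise, the dual control problem is local in time up to an error $e^{-\sigma^{-\delta}}$ per stage. Over the admissible range of windows, finite memory and preview cost exponentially little, while certainty equivalence costs fourth order in the noise, up to an arbitrarily small loss in the exponent.

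We have not optimized $\delta$, and we do not give an efficient algorithm for computing $\kappa$. Inequality constraints remain open. So do unknown constant parameters, which violate (C2) and are the globally coupled variables noted by Shin and Zavala (2021).
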